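\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumerate}
\usepackage{natbib}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bS}{\mathbf{S}}

\ShortHeadings{Weighted Singular Value Thresholding by Dilation}{}
\firstpageno{1}

\begin{document}

\title{Weighted Singular Value Thresholding\\ with Square-Root Dependence on the Condition Number of the Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted singular value thresholding (WSVT) minimizes the sum of a nuclear norm and a weighted squared Frobenius norm. Let $\kappa$ be the condition number of the weight, so that the Hessian of the quadratic term has condition number $\kappa^2$. Accelerated and optimally tuned splitting methods solve WSVT to accuracy $\epsilon$ with $O(\kappa\log(1/\epsilon))$ singular value decompositions. In this paper, we show that $O(\sqrt{\kappa}\log(1/\epsilon))$ suffice. The algorithm is the alternating direction method, applied to a dilation of the problem that is rebuilt periodically. The bound holds from every starting point, its constant is absolute, and it extends to weights on both sides of the residual. We also prove that the original WSVT algorithm of Dutta, Gong, Li and Shah needs order $\kappa\log(1/\epsilon)$ iterations in the worst case, under every schedule of penalty parameters.
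\end{abstract}

\section{Introduction}

A standard convex model for approximating a matrix $X\in\mathbb{R}^{m\times n}$ by one of low rank is
\begin{equation}\label{svt}
\min_B\Big\{\frac12\|X-B\|_F^2+\tau\|B\|_*\Big\},
\end{equation}
where $\tau>0$ and $\|\cdot\|_*$ is the nuclear norm. One singular value decomposition (SVD) solves it: the minimizer $\bS_\tau(X)$ is obtained by replacing each singular value $\sigma$ of $X$ with $(\sigma-\tau)_+$ \citep{cai}.

To let some columns of the data count more than others, \citet{dutta} inserted a non-singular matrix $W\in\mathbb{R}^{n\times n}$ and studied the weighted singular value thresholding (WSVT) problem
\begin{equation}\label{wsvt}
\min_B\Big\{\frac12\|(X-B)W\|_F^2+\tau\|B\|_*\Big\}.
\end{equation}
They applied the alternating direction method (ADM), at one SVD per iteration, with geometrically increasing penalties $\mu_k$. Their main theorems state that the iterates converge, that the constraint residual is $O(1/\mu_k)$, and that the objective is within $O(1/\mu_k)$ of its limiting value. They do not identify the limit with the minimizer, and in general the two differ (Section~\ref{sec:compare}).

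Rates of convergence to the minimizer are available from general theory. Put $\kappa=\sigma_{\max}(W)/\sigma_{\min}(W)$. The quadratic term in (\ref{wsvt}) has condition number $\kappa^2$, so accelerated proximal gradient methods reduce the error by a factor $\epsilon$ with $O(\kappa\log(1/\epsilon))$ SVDs \citep{nesterov13}. \citet{giselsson} showed that Douglas--Rachford splitting and relaxed ADM, with optimal parameters, contract by $(\kappa-1)/(\kappa+1)$ per iteration, and that this factor is tight over their class of composite problems. The number of SVDs is again $O(\kappa\log(1/\epsilon))$.

The problem has also been studied under other names. After transposition, (\ref{wsvt}) is trace norm regularized multivariate regression with a design of full column rank. \citet{jiye} and \citet{lu} treated it by accelerated methods. \citet{pong} worked with its dual, a weighted projection onto the unit ball of the spectral norm. The cost of such projections, with weights on one or both sides, recently led \citet{jiang} to design online algorithms that avoid them. Interior point methods are insensitive to $\kappa$, but each of their steps solves a linear system in $mn$ or more unknowns. For iteratively reweighted least squares, \citet{kummerle} proved linear rates in the equality constrained setting, under a null space property. To our knowledge, $O(\kappa\log(1/\epsilon))$ remains the best bound for (\ref{wsvt}) that is logarithmic in the accuracy and uniform over the data and the dimensions.

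In this paper, we lower that bound to $O(\sqrt\kappa\log(1/\epsilon))$. We do so for the more general problem
\begin{equation}\label{two}
\min_B\ f(B):=\frac12\|W_1(X-B)W_2\|_F^2+\tau\|B\|_*,
\end{equation}
where $W_1\in\mathbb{R}^{m\times m}$ and $W_2\in\mathbb{R}^{n\times n}$ are non-singular, with condition numbers $\kappa_1,\kappa_2$, and $\kappa:=\kappa_1\kappa_2$. Problem (\ref{wsvt}) is the case $W_1=I$. We assume nothing about $X$, $\tau$, the rank of the solution, or strict complementarity. We also show that no choice of penalties gives the algorithm of \citet{dutta} this rate.

The difficulty is that preconditioning $B$ normally destroys the closed form of the thresholding step. We keep the closed form by writing the rescaled nuclear norm in terms of the ordinary nuclear norm of a larger matrix. The main estimate (Lemma~\ref{lem:dist}) says that, for a suitable fourth-root scaling, distances in the larger space are still controlled by the error in $f$, with an absolute constant.

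Several ingredients come from earlier work. Bordering a contraction by defect operators is a classical device of dilation theory \citep{halmos}. It plays the role that congruence scaling plays in semidefinite programming, where \citet{ran} studied metrics for ADM that preserve the closed form of the projection. Forming weights from $(B^TB)^{1/2}$ is the idea of reweighted least squares \citep{argyriou,fornasier,mohan}. Our estimate for averaged ADM iterates is of the type proved by \citet{heyuan}. The lower bound adapts the chain construction of \citet{nesterov04}, split between two functions as in \citet{woodworth}.

The paper proceeds as follows. Section~2 derives the algorithm, and Section~3 states its convergence theorems. Section~4 compares it with the original WSVT algorithm. The proofs are in Appendix~A.

\section{Solving the WSVT problem}\label{sec:alg}

We write $\langle E,F\rangle=\tr(E^TF)$ and $|B|=(B^TB)^{1/2}$. A \emph{contraction} is a matrix of spectral norm at most $1$. For a self-adjoint positive semidefinite operator $\cA$ on matrices, $\|E\|_{\cA}^2=\langle E,\cA E\rangle$.

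We first normalize. Let $\sigma_i=\sigma_{\min}(W_i)$ and
\[
A_1=\frac{\sigma_1^2}{2}(W_1^TW_1)^{-1},\qquad A_2=\frac{\sigma_2^2}{2}(W_2W_2^T)^{-1},\qquad \cA Z=A_1ZA_2 .
\]
After dividing $X$ and $B$ by $a=4\tau/(\sigma_1\sigma_2)^2$, and $f$ by $a\tau$, we have
\begin{equation}\label{norm}
f(B)=\frac12\|X-B\|_{\cA^{-1}}^2+\|B\|_*,\qquad \frac{1}{2\kappa_i^2}I\preceq A_i\preceq\frac12I .
\end{equation}
Our algorithm and its analysis use this form.

The algorithm runs in stages. A stage starts from a matrix $B$, with polar decompositions $B=P_1U=UP_2$, where $P_1=|B^T|$, $P_2=|B|$, and $U$ is a partial isometry. For $i=1,2$ define
\begin{equation}\label{scal}
M_i=A_i+\frac14\min(P_i,2),\qquad T_i=M_i^{1/4},\qquad R_i=(I-T_i^2)^{1/2},
\end{equation}
where the minimum is applied to the eigenvalues. Thus $A_i\preceq M_i\preceq I$. Put
\begin{equation}\label{ops}
\cM Z=M_1ZM_2,\qquad \cN=\cM-\cA,\qquad \tilde X=X-\frac12B+\cN U .
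\end{equation}

Next, we pass to square matrices of order $m+n$. Their rows are partitioned as $(m,n)$ and their columns as $(n,m)$. For $Z,F\in\mathbb{R}^{m\times n}$ let
\begin{equation}\label{dil}
\Gamma(Z)=\begin{pmatrix}T_1ZT_2&R_1\\ R_2&0\end{pmatrix},\qquad
\Lambda(F)=\begin{pmatrix}T_1^{-1}FT_2^{-1}&T_1^{-1}|F^T|T_1^{-1}R_1\\[2pt] R_2T_2^{-1}|F|T_2^{-1}&R_2T_2^{-1}F^TT_1^{-1}R_1\end{pmatrix}.
\end{equation}
For a matrix $C$ of order $m+n$ with upper left block $C_{11}$, put $G(C)=T_1C_{11}T_2$. Then
\begin{equation}\label{pair}
\langle\Gamma(Z),C\rangle=\langle Z,G(C)\rangle+\langle\Gamma(0),C\rangle,\qquad G(\Lambda(F))=F .
\end{equation}
Lemma~\ref{lem:dil} shows that $\|F\|_*$ is the minimum of $\|C\|_*-\langle\Gamma(0),C\rangle$ subject to $G(C)=F$, and that $\Lambda(F)$ attains it. This is how the scalings $T_i$ enter without changing the thresholding step.

The dual of (\ref{norm}) maximizes $\langle X,Z\rangle-\frac12\|Z\|_{\cA}^2$ over contractions. We increase its curvature by adding a term that is nonnegative on contractions:
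\begin{align}
d(Z)&=\langle X,Z\rangle-\frac12\|Z\|_{\cA}^2+\frac12\Big(\|B\|_*-\langle Z,B\rangle-\|Z-U\|_{\cN}^2\Big)\label{dual}\\
&=\langle\tilde X,Z\rangle-\frac12\|Z\|_{\cM}^2+c,\qquad c:=\frac12\|B\|_*-\frac12\|U\|_{\cN}^2 .\nonumber
\end{align}
The \emph{dilated problem} of the stage is
\begin{equation}\label{Psi}
\min_C\ \Psi(C):=h(C)+\|C\|_*,\qquad h(C):=\max_{Z\in\mathbb{R}^{m\times n}}\big\{d(Z)-\langle\Gamma(Z),C\rangle\big\}.
\end{equation}
The maximum is attained at $Z(C):=\cM^{-1}(\tilde X-G(C))$. Hence $h$ is a convex quadratic, and
\begin{equation}\label{h}
h(C)=\frac12\|Z(C)\|_{\cM}^2+c-\langle\Gamma(0),C\rangle,\qquad \nabla h(C)=-\Gamma(Z(C)).
\end{equation}

To (\ref{Psi}) we apply the same three updates as \citet{dutta}, with a constant penalty $\mu$. The augmented Lagrangian is $h(C)+\|D\|_*+\langle Y,D-C\rangle+\frac\mu2\|D-C\|_F^2$, and the updates are
\begin{equation}\label{adm}
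\begin{aligned}
C_{j+1}&=\arg\min_C\Big\{h(C)+\langle Y_j,D_j-C\rangle+\frac\mu2\|D_j-C\|_F^2\Big\},\\
D_{j+1}&=\bS_{1/\mu}(C_{j+1}-Y_j/\mu),\\
Y_{j+1}&=Y_j+\mu(D_{j+1}-C_{j+1}).
\end{aligned}
\end{equation}
The first update is explicit. By (\ref{h}), $C_{j+1}=D_j+(Y_j+\Gamma(Z))/\mu$, where $Z$ solves
\[
M_1ZM_2+\frac1\mu M_1^{1/2}ZM_2^{1/2}=\tilde X-G(D_j+Y_j/\mu).
\]
In the eigenbases of $M_1$ and $M_2$, this equation is solved by an entrywise division. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}
\SetAlgoLined
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\SetKwInOut{Init}{Initialize}
\nl\Input{$X,A_1,A_2,\kappa$ as in (\ref{norm}), and any $B_0\in\mathbb{R}^{m\times n}$}
\nl\Init{$\mu=2\sqrt\kappa$, $N=\lceil 68\sqrt\kappa\,\rceil$}
\BlankLine
\nl\For{$s=0,1,2,\dots$}{
\nl form (\ref{scal})--(\ref{dil}) from $B=B_s$\;
\nl $D_0=\frac12\Lambda(B_s)$, \ $Y_0=\nabla h(D_0)$\;
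\nl compute $(C_j,D_j,Y_j)$ for $j=1,\dots,N$ by (\ref{adm})\;
\nl $\bar D=\frac1N\sum_{j=1}^ND_j$\;
\nl $B_{s+1}=X-\cA Z(\bar D)$\;
}
\BlankLine
\nl\Output{$B_1,B_2,\dots$}
\caption{Dilated WSVT algorithm}\label{alg}
\end{algorithm}

\section{Convergence analysis}

The function $f$ is strongly convex. Let $B_*$ be its minimizer and $f_*=f(B_*)$. Our main results are the next two theorems.

\begin{theorem}\label{thm:main}
For all data and every $B_0$, Algorithm~\ref{alg} has the following properties, where $g_s=f(B_s)-f_*$.
\begin{enumerate}[(i)]
\item Each stage, which consists of $\lceil68\sqrt\kappa\,\rceil$ ADM iterations, gives $g_{s+1}\le\frac34g_s$. In particular $B_s\to B_*$, and
\[
\frac12\|B_s-B_*\|_{\cA^{-1}}^2\le f(B_s)-f_*\le\Big(\frac34\Big)^s\big(f(B_0)-f_*\big),\qquad s=0,1,\dots
\]
\item In stage $s$, the constraint residuals satisfy $\|D_j-C_j\|_F\le14\sqrt{g_s}$ for $j=1,\dots,N$.
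\end{enumerate}
\end{theorem}

With a suitable starting point, the initial error also disappears from the bound.

\begin{theorem}\label{thm:rel}
There is an absolute constant $c_0$ with the following property. For every instance of (\ref{two}) and every $\epsilon\in(0,1]$, a matrix $B$ with
\[
f(B)\le(1+\epsilon)f_*
\]
can be computed with at most $c_0\sqrt\kappa\,\log(2/\epsilon)$ SVDs and matrix products of order at most $m+n$.
\end{theorem}

Both theorems are proved in Appendix~A.

\section{Comparison with the original algorithm}\label{sec:compare}

In this section, $f$ is the objective of (\ref{wsvt}) and $H=WW^T$. The algorithm of \citet{dutta} starts from $D_0=X$, $Y_0=0$, and iterates
\begin{equation}\label{old}
\begin{aligned}
C_{j+1}W^{-1}&=(XH+\mu_jD_j+Y_j)(H+\mu_jI)^{-1},\\
D_{j+1}&=\bS_{\tau/\mu_j}(C_{j+1}W^{-1}-Y_j/\mu_j),\\
Y_{j+1}&=Y_j+\mu_j(D_{j+1}-C_{j+1}W^{-1}).
\end{aligned}
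\end{equation}

\subsection{Geometrically increasing penalties}

\citet{lin} observed, for robust principal component analysis, that penalties with $\sum_j1/\mu_j<\infty$ can prevent convergence to a solution. The same happens here. Take $m=n=1$, $W=\tau=1$ and $X=2$, so that $B_*=1$, and let $\mu_j=2\rho^j$ with $\rho>1$. Then $D_1=3/2$. For $j\ge1$, induction gives $Y_j=-1$ and $D_{j+1}-1=(D_j-1)/(1+1/\mu_j)$. Therefore
\[
\lim_{j\to\infty}D_j=1+\frac12\prod_{j\ge1}\Big(1+\frac1{\mu_j}\Big)^{-1}>B_* .
\]

\subsection{Arbitrary penalties}

A constant penalty removes this bias. However, no schedule reaches the rate of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:low}
Let $\kappa>1$, let $k\ge1$ be an integer, and let $0<\mu_-\le\mu_+$. There is an instance of (\ref{wsvt}), with $m=k+2$, $n=2k+3$ and $W$ of condition number $\kappa$, that has the following property. For all $\mu_0,\dots,\mu_{k-1}\in[\mu_-,\mu_+]$, every matrix $B\in\{D_j,\,C_jW^{-1}:1\le j\le k\}$ generated by (\ref{old}) satisfies
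\[
\frac{f(B)-f_*}{f(X)-f_*}\ \ge\ \frac{1}{2\kappa^2(k+3)}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2k+2}.
\]
\end{theorem}

The interval is arbitrary, and the instance is fixed before the penalties are chosen. The theorem therefore covers every prescribed schedule, and every adaptive rule with safeguards. Since $\ln\frac{\kappa+1}{\kappa-1}\le\frac2{\kappa-1}$, iteration (\ref{old}) needs in the worst case at least $(\frac{\kappa-1}{4}-o(1))\ln(1/\epsilon)$ steps to reduce the error by a factor $\epsilon$, as $\epsilon\to0$. The proof is in Appendix~A.

\subsection{Computation cost comparison}

Besides its ADM iterations, a stage of Algorithm~\ref{alg} uses one SVD of $B_s$ and the eigendecompositions of $M_1$ and $M_2$. An iteration uses one SVD and a bounded number of matrix products, all of order at most $m+n$. When $m$ and $n$ are comparable, as in Theorem~\ref{thm:low}, this is a constant multiple of the cost of a step of (\ref{old}).

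For problem (\ref{wsvt}) with $m>n$, which is the usual shape in background estimation, one first factors $X=QX'$ with $Q^TQ=I_n$. Since $f(QQ^TB)\le f(B)$, it is enough to solve the $n\times n$ problem with data $X'$. Each iteration then works with matrices of order $2n$. For other very unbalanced shapes, the dilated SVDs are substantially more expensive than the original ones, and the gain in their number must be weighed against this. All our bounds are in exact arithmetic. We have not optimized the constants or run experiments.

\section{Conclusion and Future Research}

We showed that ADM, applied to a periodically rebuilt dilation, solves WSVT with $O(\sqrt\kappa\log(1/\epsilon))$ SVDs, for weights on one or both sides. The same iteration without the dilation needs order $\kappa\log(1/\epsilon)$ steps in the worst case.

We do not know whether the exponent $1/2$ is optimal among all algorithms built from SVDs and matrix products. Another question is which entrywise weights admit a similar gain. Diagonal $W_1$ and $W_2$ cover the positive weight arrays of rank one.

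\section*{Appendix A.}

We prove four lemmas and then the three theorems. Two published facts about matrices are used.

\begin{enumerate}[(a)]
\item If $F=U_F\Sigma V_F^T$ is a compact SVD, then $\partial\|F\|_*$ consists of the matrices $U_FV_F^T+Z_0$, where $Z_0$ is a contraction with $U_F^TZ_0=0$ and $Z_0V_F=0$ \citep{watson}. Equivalently, it consists of the contractions $Z$ with $\langle Z,F\rangle=\|F\|_*$. Every such $Z$ satisfies $Z|F|=F$ and $Z^TZ|F|=|F|$.
\item For matrices of equal size, $\big\||F|-|F'|\big\|_F^2\le2\|F-F'\|_F^2$ \citep{araki}. The rectangular case follows from the square one by padding with zeros.
\end{enumerate}

Put $Z_*=\cA^{-1}(X-B_*)$. Optimality in (\ref{norm}) means that $Z_*\in\partial\|B_*\|_*$. It follows that $f_*=\langle X,Z_*\rangle-\frac12\|Z_*\|_{\cA}^2$. We fix one stage, starting from $B$, and keep the notation of Section~\ref{sec:alg}. Expanding the square in (\ref{norm}) gives
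\begin{equation}\label{gap}
g:=f(B)-f_*=\alpha+\beta,\qquad \alpha:=\frac12\|B-B_*\|_{\cA^{-1}}^2,\qquad\beta:=\|B\|_*-\langle Z_*,B\rangle\ge0 .
\end{equation}

The first lemma says that the dilation represents the nuclear norm exactly.

\begin{lemma}\label{lem:dil}
If $Z$ is a contraction, then so is $\Gamma(Z)$. For every $C$,
\begin{equation}\label{nuc}
\|G(C)\|_*\le\|C\|_*-\langle\Gamma(0),C\rangle ,
\end{equation}
and equality holds when $C$ is a positive multiple of some $\Lambda(F)$.
\end{lemma}

\begin{proof}
The matrix $(T_1\ \ R_1)$ has orthonormal rows. So, for $x\in\mathbb{R}^n$ and $y\in\mathbb{R}^m$,
\[
\|T_1ZT_2x+R_1y\|^2+\|R_2x\|^2\le\|ZT_2x\|^2+\|y\|^2+\|R_2x\|^2\le\|x\|^2+\|y\|^2 .
\]
Thus $\Gamma(Z)$ is a contraction, and $\langle\Gamma(Z),C\rangle\le\|C\|_*$. Maximizing over contractions $Z$ and using (\ref{pair}) gives (\ref{nuc}).

Let $F=\sum_l\lambda_lu_lv_l^T$ be an SVD. Then $\Lambda(F)=\sum_l\lambda_la_lb_l^T$, where
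\[
a_l=\begin{pmatrix}T_1^{-1}u_l\\ R_2T_2^{-1}v_l\end{pmatrix},\qquad
b_l=\begin{pmatrix}T_2^{-1}v_l\\ R_1T_1^{-1}u_l\end{pmatrix}.
\]
Since $T_i^{-2}=I+(R_iT_i^{-1})^2$, we have
\[
\|a_l\|^2=\|b_l\|^2=1+\|R_1T_1^{-1}u_l\|^2+\|R_2T_2^{-1}v_l\|^2=1+a_l^T\Gamma(0)b_l .
\]
Hence $\|\Lambda(F)\|_*\le\sum_l\lambda_l\|a_l\|\|b_l\|=\|F\|_*+\langle\Gamma(0),\Lambda(F)\rangle$, which is the reverse of (\ref{nuc}) at $C=\Lambda(F)$. Both sides of (\ref{nuc}) are positively homogeneous, so equality extends to positive multiples.
\end{proof}

Next comes a weighted perturbation bound for the absolute value. Its constants do not depend on the weight.

\begin{lemma}\label{lem:abs}
Let $B,B_*$ be any $m\times n$ matrices, let $Z_*\in\partial\|B_*\|_*$, and let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite. With $\Delta=|B|-|B_*|$,
\[
\tr\big(\Delta(A+|B|)^{-1}\Delta\big)\le\|(B-B_*)A^{-1/2}\|_F^2+2\big(\|B\|_*-\langle Z_*,B\rangle\big).
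\]
\end{lemma}

\begin{proof}
Write $P=|B|$, $P_*=|B_*|$, $B=UP$ and $S=A+P$. By (a),
\[
K:=Z_*A+B_*=Z_*(A+P_*)=Z_*(S-\Delta).
\]
We estimate $\|KS^{-1/2}\|_F^2$ from both sides. First,
\[
KS^{-1/2}=\begin{pmatrix}(K-B)A^{-1/2}&UP^{1/2}\end{pmatrix}\begin{pmatrix}A^{1/2}S^{-1/2}\\P^{1/2}S^{-1/2}\end{pmatrix},
\]
and the second factor has orthonormal columns. Therefore
\begin{align}
\|KS^{-1/2}\|_F^2&\le\|(K-B)A^{-1/2}\|_F^2+\tr P\nonumber\\
&=\tr(Z_*AZ_*^T)+2\tr P_*-2\langle Z_*,B\rangle+\|(B-B_*)A^{-1/2}\|_F^2+\tr P .\label{up}
\end{align}

Second, let $\Omega=I-Z_*^TZ_*\succeq0$. By (a), $\Omega P_*=P_*\Omega=0$, so $\Omega\Delta=\Omega P$ and $\Delta\Omega=P\Omega$. Also
\[
(S-\Delta)S^{-1}(S-\Delta)=A+2P_*-P+\Delta S^{-1}\Delta .
\]
Multiplying by $I-\Omega$ and taking the trace, we get
\[
\|KS^{-1/2}\|_F^2=\tr(Z_*AZ_*^T)+2\tr P_*-\tr P+\tr(\Delta S^{-1}\Delta)+\tr\big(\Omega(P-PS^{-1}P)\big).
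\]
The last term is nonnegative, because $S\succeq P$ implies $PS^{-1}P\preceq P$. Comparing with (\ref{up}) proves the lemma.
\end{proof}

This leads to the main estimate.

\begin{lemma}\label{lem:dist}
$\|\Lambda(B)-\Lambda(B_*)\|_F^2\le18\,g$.
\end{lemma}

\begin{proof}
Let $\Delta_1=|B^T|-|B_*^T|$ and $\Delta_2=|B|-|B_*|$. The $R_i$ are contractions, so (\ref{dil}) gives
\begin{equation}\label{blocks}
\|\Lambda(B)-\Lambda(B_*)\|_F^2\le2\|T_1^{-1}(B-B_*)T_2^{-1}\|_F^2+\sum_{i=1}^2\|T_i^{-1}\Delta_iT_i^{-1}\|_F^2 .
\end{equation}
By operator monotonicity of the square root, $T_i^{-2}=M_i^{-1/2}\preceq A_i^{-1/2}\preceq A_i^{-1}/\sqrt2$. So the first term on the right is at most $2\alpha$.

For the other two terms, fix $i$ and drop it from the notation. In an eigenbasis of $M$, with eigenvalues $\lambda_p$, the symmetry of $\Delta$ gives
\begin{equation}\label{amgm}
\|T^{-1}\Delta T^{-1}\|_F^2=\sum_{p,q}\frac{\Delta_{pq}^2}{\sqrt{\lambda_p\lambda_q}}
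\le\sum_{p,q}\frac{\Delta_{pq}^2}{2}\Big(\frac1{\lambda_p}+\frac1{\lambda_q}\Big)=\tr(\Delta M^{-1}\Delta).
\end{equation}
We claim that
\begin{equation}\label{cap}
M^{-1}\preceq4\big((A+P)^{-1}+I\big).
\end{equation}
Given $w\ne0$, let $x=M^{-1}w$. Split $x=y+z$ along the spectral subspaces of $P$ for $[0,2]$ and $(2,\infty)$. Since $A\preceq I/2$, we have $y^TAy\le2x^TAx+\|z\|^2$. Thus
\[
y^T(A+P)y+\|z\|^2\le4x^TAx+y^TPy+2\|z\|^2=4x^TMx=4w^Tx .
\]
By the Cauchy--Schwarz inequality,
\[
(w^Tx)^2=(w^Ty+w^Tz)^2\le\big(w^T(A+P)^{-1}w+\|w\|^2\big)\cdot4w^Tx .
\]
Dividing by $w^Tx=w^TM^{-1}w$ proves (\ref{cap}).

Since $A_1^{-1}\succeq2I$ and $A_2^{-1}\succeq2I$, each of the numbers
\[
\|(B-B_*)A_2^{-1/2}\|_F^2,\qquad\|A_1^{-1/2}(B-B_*)\|_F^2,\qquad2\|B-B_*\|_F^2
\]
is at most $\alpha$. Lemma~\ref{lem:abs}, applied to the transposes when $i=1$, now gives $\tr(\Delta(A+P)^{-1}\Delta)\le\alpha+2\beta$. Fact (b) gives $\|\Delta\|_F^2\le\alpha$. By (\ref{amgm}) and (\ref{cap}),
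\[
\|T^{-1}\Delta T^{-1}\|_F^2\le4(2\alpha+2\beta)=8g .
\]
So the right side of (\ref{blocks}) is at most $2\alpha+16g\le18g$.
\end{proof}

The last lemma relates the dilated objective to $f$. Put $Y_*=-\Gamma(Z_*)$, and recall that $\mu^2=4\kappa$.

\begin{lemma}\label{lem:sur}
For every $C$ of order $m+n$ and every $F\in\mathbb{R}^{m\times n}$:
\begin{enumerate}[(i)]
\item $f(X-\cA Z(C))\le\Psi(C)$;
\item $\Psi(\frac12\Lambda(F))\le\frac12f(B)+\frac12f(F)$;
\item $h(C)-\langle Y_*,C\rangle\ge f_*$, \ and \ $\|\nabla h(C)-Y_*\|_F^2\le\mu^2\big(\Psi(C)-f_*\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\cN Z=(M_1-A_1)ZM_2+A_1Z(M_2-A_2)$. Hence $\cN$ is positive semidefinite, and
\[
\|Z\|_{\cN}^2\le\frac14\|P_1^{1/2}Z\|_F^2+\frac14\|ZP_2^{1/2}\|_F^2 .
\]
If $Z'$ is a contraction, expanding the squares shows that $\|P_1^{1/2}(Z'-U)\|_F^2$ and $\|(Z'-U)P_2^{1/2}\|_F^2$ are both at most $2\|B\|_*-2\langle Z',B\rangle$. Therefore
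\begin{equation}\label{nonneg}
\|Z'-U\|_{\cN}^2\le\|B\|_*-\langle Z',B\rangle\qquad\text{for every contraction }Z'.
\end{equation}

(i) Let $Z=Z(C)$. From $\cM Z=\tilde X-G(C)$ we get
\[
X-\cA Z=G(C)+\frac12B+\cN(Z-U).
\]
For a contraction $Z'$, (\ref{nonneg}) gives
\begin{align*}
\Big\langle Z',\frac12B+\cN(Z-U)\Big\rangle&\le\frac12\|B\|_*-\frac12\|Z'-U\|_{\cN}^2+\langle Z',\cN(Z-U)\rangle\\
&=c+\frac12\|Z\|_{\cN}^2-\frac12\|Z'-Z\|_{\cN}^2 .
\end{align*}
Hence $\|X-\cA Z\|_*\le\|G(C)\|_*+c+\frac12\|Z\|_{\cN}^2$. Adding $\frac12\|Z\|_{\cA}^2$, and then using (\ref{nuc}) and (\ref{h}), we obtain
\[
f(X-\cA Z)\le\frac12\|Z\|_{\cM}^2+c+\|G(C)\|_*\le\Psi(C).
\]

(ii) Use the equality case of Lemma~\ref{lem:dil}, and then drop the term $-\frac12\|Z-U\|_{\cN}^2$ from (\ref{dual}):
\begin{align*}
\Psi\Big(\frac12\Lambda(F)\Big)&=\max_Z\Big\{d(Z)-\frac12\langle Z,F\rangle\Big\}+\frac12\|F\|_*\\
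&\le\frac12\Big\|X-\frac{B+F}2\Big\|_{\cA^{-1}}^2+\frac12\|B\|_*+\frac12\|F\|_* .
\end{align*}
The claim follows from convexity of the squared norm.

(iii) By (\ref{dual}) and (\ref{nonneg}), $d(Z_*)\ge f_*$. The function maximized in (\ref{Psi}) is a quadratic with Hessian $-\cM$, so
\[
h(C)-\langle Y_*,C\rangle=d(Z_*)+\frac12\|Z(C)-Z_*\|_{\cM}^2\ge f_*+\frac12\|Z(C)-Z_*\|_{\cM}^2 .
\]
This proves the first claim. The left side is at most $\Psi(C)$, because $Y_*$ is a contraction. Finally, $M_i\succeq I/(2\kappa_i^2)$ gives $T_i^2\preceq\sqrt2\,\kappa_iM_i$. By (\ref{h}),
\[
\|\nabla h(C)-Y_*\|_F^2=\|T_1(Z(C)-Z_*)T_2\|_F^2\le2\kappa\|Z(C)-Z_*\|_{\cM}^2\le4\kappa\big(\Psi(C)-f_*\big).
\]
\end{proof}

We turn to the theorems.

\medskip
\begin{proof}{\bf of Theorem~\ref{thm:main}}
Consider the stage that starts from $B=B_s$, and let $E=\frac12\Lambda(B_*)$. By Lemma~\ref{lem:dist} and Lemma~\ref{lem:sur}(ii),
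\begin{equation}\label{start}
\|D_0-E\|_F^2\le\frac92g,\qquad\Psi(D_0)\le f_*+g,\qquad\Psi(E)\le f_*+\frac g2 .
\end{equation}
For the analysis, continue (\ref{adm}) for one extra step. The optimality conditions of the updates are
\[
\nabla h(C_{j+1})=Y_j+\mu(D_j-C_{j+1}),\qquad-Y_{j+1}\in\partial\|D_{j+1}\|_*\qquad(j\ge0).
\]
Put $V_j=\mu D_j-Y_j$. Then $V_{j+1}=\mu C_{j+1}-Y_j$ and $V_{j+1}-V_j=\mu(C_{j+1}-D_j)$. Since $Y_0=\nabla h(D_0)$, we have $C_1=D_0$, and so $V_1=V_0$. For $1\le j\le N$, convexity gives
\begin{align*}
h(C_{j+1})+\|D_j\|_*-\Psi(E)&\le\langle\nabla h(C_{j+1}),C_{j+1}-E\rangle-\langle Y_j,D_j-E\rangle\\
&=\langle C_{j+1}-D_j,\ \mu E-V_{j+1}\rangle .
\end{align*}
Let $Y$ be any matrix and put $V=\mu E-Y$. Adding $\langle Y,D_j-C_{j+1}\rangle$ turns the right side into $\frac1\mu\langle V_{j+1}-V_j,V-V_{j+1}\rangle$. Hence
\begin{equation}\label{step}
h(C_{j+1})+\|D_j\|_*+\langle Y,D_j-C_{j+1}\rangle-\Psi(E)\le\frac{\|V-V_j\|_F^2-\|V-V_{j+1}\|_F^2}{2\mu}.
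\end{equation}

(i) Choose $Y=\nabla h(\bar D)$. By convexity,
\[
h(C_{j+1})+\langle Y,D_j-C_{j+1}\rangle\ge h(\bar D)+\langle Y,D_j-\bar D\rangle .
\]
Averaging (\ref{step}) over $j=1,\dots,N$ therefore yields
\begin{equation}\label{avg}
\Psi(\bar D)-\Psi(E)\le\frac{\|V-V_0\|_F^2}{2\mu N}.
\end{equation}
Let $\bar g=\Psi(\bar D)-f_*\ge0$ and $\gamma=\max\{g,\bar g\}$. We have
\[
V-V_0=\mu(E-D_0)-\big(\nabla h(\bar D)-Y_*\big)+\big(\nabla h(D_0)-Y_*\big).
\]
By (\ref{start}) and Lemma~\ref{lem:sur}(iii),
\[
\|V-V_0\|_F^2\le\big(\sqrt{9/2}+2\big)^2\mu^2\gamma\le17\mu^2\gamma .
\]
Since $N\ge34\mu$, (\ref{avg}) and (\ref{start}) give $\bar g\le\frac12g+\frac14\gamma\le\frac34\gamma$. This excludes $\bar g>g$, so $\gamma=g$. By Lemma~\ref{lem:sur}(i), $g_{s+1}\le\bar g\le\frac34g_s$. The bound on $B_s-B_*$ follows from (\ref{gap}).

(ii) Now choose $Y=Y_*$, so that $V=\mu E-Y_*$. We have $\|D_j\|_*+\langle Y_*,D_j\rangle\ge0$. So, by Lemma~\ref{lem:sur}(iii) and (\ref{start}), the left side of (\ref{step}) is at least $-g/2$. Hence
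\[
\|V-V_{j+1}\|_F^2\le\|V-V_j\|_F^2+\mu g .
\]
As in (i), $\|V-V_1\|_F^2\le(\sqrt{9/2}+1)^2\mu^2g\le10\mu^2g$. Since $N-1\le34\mu$, it follows that $\|V-V_j\|_F^2\le44\mu^2g$ for $1\le j\le N$.

By (\ref{pair}) and Lemma~\ref{lem:dil}, $\langle-Y_*,E\rangle=\frac12\|B_*\|_*+\langle\Gamma(0),E\rangle=\|E\|_*$, so $-Y_*\in\partial\|E\|_*$. Monotonicity of the subdifferential gives $\langle D_j-E,Y_*-Y_j\rangle\ge0$ for $j\ge1$. Since $V_j-V=\mu(D_j-E)+(Y_*-Y_j)$, we get
\[
\|Y_j-Y_*\|_F\le\|V_j-V\|_F\le7\mu\sqrt g\qquad(1\le j\le N).
\]
Also $\|Y_0-Y_*\|_F\le\mu\sqrt g$ by Lemma~\ref{lem:sur}(iii). Therefore $\|D_j-C_j\|_F=\|Y_j-Y_{j-1}\|_F/\mu\le14\sqrt g$.
\end{proof}

\begin{proof}{\bf of Theorem~\ref{thm:rel}}
The claim is unchanged by the normalization (\ref{norm}). If $\kappa=1$, then $B_*=\bS_{1/4}(X)$. Otherwise let $\ell=\lceil2\log_2\kappa\rceil$ and $t_l=\min\{1,\,l/(2\log_2\kappa)\}$ for $0\le l\le\ell$. Let $f_l$ be the objective (\ref{norm}) with each $A_i$ replaced by $\frac12(2A_i)^{t_l}$. It is normalized, and its parameter $\kappa$ is replaced by $\kappa^{t_l}\le2^{l/2}$. Also $f_\ell=f$, and $\bS_{1/4}(X)$ minimizes $f_0$.

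The operator of $f_l$ is $\frac14(4\cA)^{t_l}$, and the spectrum of $4\cA$ lies in $[\kappa^{-2},1]$. Hence $f_l\le f_{l+1}\le2f_l$. If $f_l(B)\le2\min f_l$, it follows that $f_{l+1}(B)\le4\min f_{l+1}$. Since $3(3/4)^4<1$, four stages of Algorithm~\ref{alg} for $f_{l+1}$, started at $B$, produce $B'$ with $f_{l+1}(B')\le2\min f_{l+1}$.

By induction, we reach a matrix with $f(B)\le2f_*$ after $O(\sum_{l\le\ell}2^{l/4})=O(\sqrt\kappa)$ SVDs and matrix products. By Theorem~\ref{thm:main}(i), a further $\lceil\log_{4/3}(1/\epsilon)\rceil$ stages for $f$ bring the error down to $\epsilon f_*$.
\end{proof}

\begin{proof}{\bf of Theorem~\ref{thm:low}}
In this proof vectors are rows. Let $r=k+1$, $n=2r+1$, $\tau=\kappa^{3/2}$ and $\theta=(\kappa-1)/(\kappa+1)$. Put $W=H^{1/2}$, where
\[
H=\operatorname{diag}(\underbrace{H_0,\dots,H_0}_{r},\kappa),\qquad H_0=\frac12\begin{pmatrix}1+\kappa^2&1-\kappa^2\\1-\kappa^2&1+\kappa^2\end{pmatrix}.
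\]
The eigenvalues of $H$ are $1$, $\kappa$ and $\kappa^2$, so $W$ has condition number $\kappa$. Let $Q\in\mathbb{R}^{r\times n}$ have the orthonormal rows $(e_{2i}+e_{2i+1})/\sqrt2$, $1\le i\le r$, and let $\Pi=I-Q^TQ$. For $b>0$, the data matrix is
\[
X=bJ+X_0,\qquad J=\begin{pmatrix}Q\\0\end{pmatrix},\qquad X_0=\begin{pmatrix}0\\e_1\end{pmatrix}\in\mathbb{R}^{(r+1)\times n}.
\]
We show that every sufficiently large $b$ works.

\emph{Passing to the limit.} Substitute $B=bJ+F$. Up to an additive constant, the objective becomes
\[
\phi_b(F)=\frac12\|(X_0-F)W\|_F^2+\tau\nu_b(F),\qquad\nu_b(F)=\|bJ+F\|_*-\|bJ\|_* .
\]
After the same translation of $D_j$ and $C_jW^{-1}$, iteration (\ref{old}) keeps its form, with $X_0$ in place of $X$ and the proximal map of $t\nu_b$ in place of $\bS_t$. As $b\to\infty$, $\nu_b(F)$ tends to the directional derivative of the nuclear norm at $J$. By (a), this is
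\[
\nu_\infty(F)=\langle Q,F'\rangle+\|y\Pi\|,\qquad\text{where }F=\begin{pmatrix}F'\\y\end{pmatrix}.
\]
All $\nu_b$ are convex and $\sqrt m$-Lipschitz, so the convergence is uniform on bounded sets.

The proximal points $p_b,p_\infty$ of $F$ for $t\nu_b$ and $t\nu_\infty$ lie in the ball of radius $t\sqrt m$ about $F$. By strong convexity, $\|p_b-p_\infty\|_F^2\le2t\sup|\nu_b-\nu_\infty|$, with the supremum over that ball. Proximal maps are nonexpansive. So, by induction, the first $k$ translated iterates converge to those for $\phi_\infty$, uniformly over all penalties in $[\mu_-,\mu_+]$. The minimizers of $\phi_b$ stay bounded, so also $\min\phi_b\to\min\phi_\infty$. It is therefore enough to prove twice the stated bound for $\phi_\infty$.

\emph{The limiting solution.} The function $\phi_\infty$ is the sum of $\frac12\|F'W\|_F^2+\tau\langle Q,F'\rangle$ and
\begin{equation}\label{row}
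\frac12\|(e_1-y)W\|^2+\tau\|y\Pi\| .
\end{equation}
Let $v=(1,\theta,\theta,\theta^2,\theta^2,\dots,\theta^r,\theta^r)$ and $y_*=e_1-v$. Then $y_*\Pi=0$. Since $(1,\theta)H_0=\kappa(1,-\theta)$, we have
\[
vH=\kappa(1,-\theta,\theta,\dots,-\theta^r,\theta^r)=vH\Pi,\qquad
\|vH\|^2\le\kappa^2\frac{1+\theta^2}{1-\theta^2}=\frac{\kappa(\kappa^2+1)}2\le\tau^2 .
\]
Thus $(e_1-y_*)H$ is a subgradient of $y\mapsto\tau\|y\Pi\|$ at $y_*$, and $y_*$ minimizes (\ref{row}). Its last entry is $-\theta^r$. The initial error satisfies
\begin{equation}\label{init}
0<\phi_\infty(X_0)-\min\phi_\infty\le\frac{\tau^2}2\tr(QH^{-1}Q^T)+\tau\le\frac{\kappa^3(k+3)}2 .
\end{equation}

\emph{The limiting iterates.} The matrices $H$ and $(H+\mu_jI)^{-1}$ couple coordinate $2i-1$ only with $2i$. The proximal map of $t\nu_\infty$ sends the last row $y$ to $y-\eta\,y\Pi$ for some scalar $\eta$, and $\Pi$ couples coordinate $2i$ only with $2i+1$. By induction, the last rows of $C_jW^{-1}$, $D_j$ and $Y_j$ vanish beyond coordinate $2j+1$. For $j\le k$, their last entries are therefore zero. If $F$ is $D_j$ or $C_jW^{-1}$, with last row $y$, strong convexity gives
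\[
\phi_\infty(F)-\min\phi_\infty\ge\frac12\|(y-y_*)W\|^2\ge\frac\kappa2\,\theta^{2k+2}.
\]
Dividing by (\ref{init}) gives the lower bound $\theta^{2k+2}/(\kappa^2(k+3))$, as required.
\end{proof}

\end{document}
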